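# Dependence of dissipation on the initial distribution when no optimal distribution exists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolchinsky and Wolpert showed that the work dissipated by a fixed process exceeds its minimum by the contraction of Kullback–Leibler (KL) divergence between the actual and the least dissipative initial distribution. On an infinite state space there is often no least dissipative distribution. We derive an exact formula that does not need one. It holds for every classical process, on a countable or continuous state space, that has a transition density, obeys the second law, and has finite entropies and heat for one initial distribution of full support. On each connected component of the dynamics, dissipation is the sum of three terms: its infimum, a KL contraction relative to a possibly unnormalizable prior, and a constant times the probability of a reference set. In the countable case that set can be any single state. The constant is given by a variational formula, and the corresponding prior is unique up to scale. Examples show that unnormalizable priors, the third term and the density assumption are each needed. Without a transition density, we prove that a normalized prior still gives the formula up to an arbitrarily small uniform error. For computers in which each input can be confused with only finitely many others, the third term can be removed.

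## 1. Introduction

Nonequilibrium statistical physics identifies the work wasted by a driven system with its entropy production, and supplies exact expressions for it far from equilibrium [1, 2]. One such expression concerns a fixed device that is run on different initial distributions. Let $P$ be the stochastic map that the device implements. Kolchinsky and Wolpert [3] proved that if the dissipation $W$ is minimized by a distribution $q$ of full support, then

$$W(r)=W(q)+D(r\|q)-D(Pr\|Pq).\tag{1}$$

The minimizer $q$ is called the *prior*, and the drop in KL divergence is now known as the *mismatch cost*.

Later research weakened the hypotheses. On finite state spaces, full support can be dispensed with by splitting the states into connected components called *islands* [4]. Deterministic maps on countable spaces were treated in [5], and finite-dimensional quantum processes in [6]. The most general version that we know [7] covers continuous classical and infinite-dimensional quantum systems. It assumes that a minimizer $q$ exists and that $D(r\|q)<\infty$. Recent work on worst-case and periodic operation [8, 9] uses finite state spaces, where existence is automatic.

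On infinite spaces, existence fails in ordinary situations. For instance, a particle driven through an infinite periodic environment has no least dissipative initial distribution (Sec. 4), so Eq. (1) says nothing about it. Does such a process still have a prior? If so, is the prior unique, and is the formula still an equality?

We answer these questions for classical processes that have a transition density and satisfy the two finiteness assumptions of Sec. 2. The answer is simplest for a countable state space with one island. For any chosen state $o$, we prove that

$$W(r)=\inf W+\big[D(r\|q)-D(Pr\|Pq)\big]+\kappa\,r(o),\qquad \kappa=\inf_{p}\frac{W(p)-\inf W}{p(o)}.$$

Here $q$ is a positive function that is unique up to scale and need not be summable. When the bracket is written as a single conditional divergence, the identity holds for every $r$. A minimizer exists exactly when $\kappa=0$ and $q$ is summable, and then Eq. (1) is recovered.

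We show by example that the last term cannot always be removed, and that the result can fail without a transition density. We also prove an approximate version that needs no density. Finally, we apply the results to computers with infinitely many logical states. Quantum processes are not considered.

Our approach is modelled on the theory of nonnegative kernels [10, 11] and on criticality theory for linear and quasi-linear Schrödinger operators [12, 13]. From that literature we take the use of supersolutions, the perturbation by a localized potential, the limit in which that potential moves to infinity, and the division into three regimes. Those theories do not cover the entropy functional studied here. The map $T$ in Appendix A is of Blahut–Arimoto type, and a finite-state version appears in [8, 14].

## 2. Formal background

The initial state $x$ and the final state $y$ lie in measurable spaces $X$ and $Y$, with $\sigma$-finite reference measures $dx$ and $dy$. The main cases are counting measure and Lebesgue measure. A **distribution** means a probability density, and we write $r(A)=\int_A r$. Relations between functions or sets are understood up to null sets.

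A **process** consists of a Markov kernel $P(dy|x)$ that takes densities $r$ to densities $Pr$, and a measurable function $\mathcal Q:X\to\mathbb R$. The value $\mathcal Q(x)$ is the expected heat drawn from the bath when the system starts in $x$. The process has a **transition density** if $P(dy|x)=P(y|x)\,dy$ with $P(y|x)$ jointly measurable. This always holds on countable spaces. We write

$$\langle F\rangle_r=\int r(x)\,dx\int P(dy|x)\,F(x,y).$$

With $kT=1$ and $S(r)=-\int r\ln r$, the **dissipation** is [3]

$$W(r)=S(Pr)-S(r)-\langle\mathcal Q\rangle_r.\tag{2}$$

Call an integrable $r\ge0$ **admissible** if the three integrals in Eq. (2) converge absolutely. Note that $W(tr)=tW(r)$ for $t>0$. We assume the following throughout.

**(H1)** Some strictly positive distribution $\mu$ is admissible.

**(H2)** The infimum $W_*$ of $W$ over admissible distributions is finite.

The second law gives $W_*\ge0$, and hence (H2). On countable spaces, (H1) holds whenever each $P(\cdot|x)$ has finite entropy, since $\mu$ can be taken to decay as fast as needed. We discard the set $\{P\mu=0\}$ from $Y$. "Almost surely" (a.s.) refers to the joint law $\mu(x)dx\,P(dy|x)$.

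If $0\le r'\le r$, then $r'|\ln r'|\le r|\ln r|+r$, and similarly for $Pr'$ and $Pr$. So anything below an admissible function is admissible. For admissible $r$, dominated convergence gives

$$W(r)=\lim_{n\to\infty}W(\min\{r,n\mu\}).\tag{3}$$

Appendix A shows that this limit exists in $(-\infty,\infty]$ for every distribution and does not depend on $\mu$. We use it to define $W$ on all distributions, which leaves $W_*$ unchanged. We write $W_A$ for the infimum of $W$ over distributions supported in $A$.

A set $A\subseteq X$ is **resolved** if there is a set $A'\subseteq Y$ with $1_A(x)=1_{A'}(y)$ a.s. In words, the final state reveals whether the system started in $A$. The resolved sets form a $\sigma$-algebra, the common part of $x$ and $y$ in the sense of [15]. If $A$ is resolved then $P(1_Ar)=1_{A'}Pr$, and restriction to a non-null resolved set gives a process that again satisfies (H1) and (H2).

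An **island** is a minimal non-null resolved set. On countable spaces these are the islands of [4], namely the connected components of the graph that joins two states when they share a possible final state. A process is **irreducible** if $X$ is an island. In that case, a function of $x$ that is a.s. equal to a function of $y$ must be constant, because its level sets are resolved.

A **prior** is any measurable $q:X\to(0,\infty)$ with $Pq<\infty$. It is **improper** if $\int q=\infty$. The **mismatch cost** is

$$M_q(r)=\Big\langle\ln\frac{r(x)\,Pq(y)}{q(x)\,Pr(y)}\Big\rangle_r.$$

This is the KL divergence between the two probability laws

$$r(x)dx\,P(dy|x)\qquad\text{and}\qquad\frac{Pr(y)}{Pq(y)}\,q(x)dx\,P(dy|x).\tag{4}$$

It therefore lies in $[0,\infty]$ even when $q$ is improper. It equals $D(r\|q)-D(Pr\|Pq)$ whenever both of those integrals converge. Equivalently, it is the conditional divergence between the Bayesian posteriors of $x$ given $y$ under $r$ and under $q$, as in [3].

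## 3. Dissipation due to improper priors

The argument of [3] evaluates the gradient of $W$ at a minimizer. The expression for that gradient,

$$g_q(x)=\ln q(x)-\int P(dy|x)\ln Pq(y)-\mathcal Q(x),$$

is well defined in $[-\infty,\infty)$ for every prior (Appendix A). We call $q$ a **supersolution at level $\lambda$** if $g_q\ge\lambda$.

We also need a substitute for a single state in a continuous space. Call a non-null set $B\subseteq X$ an **anchor** if

$$\operatorname*{ess\,sup}_{x\in B}P(E_k|x)\to0\quad\text{whenever }E_k\downarrow\emptyset.$$

Anchors play the role of the small sets of [11]. On a countable space, every nonempty finite set is an anchor. On $\mathbb R^d$, if $P(y|x)$ is continuous in $x$, every non-null compact set is an anchor, by the theorems of Scheffé and Dini. For any process with a transition density, $X$ splits into countably many islands, each of which contains an anchor (Proposition B1).

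The derivation uses three facts, proved in Appendices A and B.

**(F1)** If $q$ is a supersolution at some level, then for every distribution $r$,

$$W(r)=M_q(r)+\langle g_q\rangle_r.\tag{5}$$

Conversely, if $W(r)\ge\lambda+M_q(r)$ for every $r$, then $g_q\ge\lambda$.

**(F2)** An irreducible process with a transition density has a supersolution at level $W_*$.

**(F3)** Suppose that an irreducible process has a supersolution $q$ at level $\lambda$, with $g_q>\lambda$ on a non-null set. Then for every anchor $B$ there is $c>0$ such that $W(r)\ge\lambda+c\,r(B)$ for all $r$.

Consider first an irreducible process with a transition density. Fix an anchor $B$ and define

$$\kappa_B=\inf_{r:\,r(B)>0}\frac{W(r)-W_*}{r(B)}\in[0,\infty).\tag{6}$$

Replacing $\mathcal Q$ by $\mathcal Q+\kappa_B1_B$ gives a process with dissipation $\widetilde W(r)=W(r)-\kappa_Br(B)$ and gradient $\tilde g_q=g_q-\kappa_B1_B$. Since $W_*\le\widetilde W\le W$, its infimum is still $W_*$. By (F2), there is a prior with $\tilde g_q\ge W_*$.

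Every such prior satisfies $\tilde g_q=W_*$. Otherwise (F3) would give $W(r)\ge W_*+(\kappa_B+c)\,r(B)$ for all $r$, contradicting Eq. (6). Thus

$$g_q=W_*+\kappa_B1_B.\tag{7}$$

Now let $q_1$ and $q_2$ be two such priors, and put $p=\sqrt{q_1q_2}$. The Cauchy–Schwarz inequality gives $Pp\le\sqrt{Pq_1\,Pq_2}$. So $p$ is a prior, and

$$\tilde g_p(x)=W_*+\int P(dy|x)\ln\frac{\sqrt{Pq_1(y)\,Pq_2(y)}}{Pp(y)}\ge W_*.$$

By the previous paragraph this is an equality, so $Pp=\sqrt{Pq_1\,Pq_2}$. The equality case of Cauchy–Schwarz then gives $q_1(x)/q_2(x)=Pq_1(y)/Pq_2(y)$ a.s. By irreducibility, $q_1/q_2$ is constant.

If there are several islands, we apply this argument to each of them and join the resulting priors. The values of $g_q$ on an island depend only on the values of $q$ there. Equation (7) and the two parts of (F1) now give the main result.

**Theorem 1.** *Consider a process that has a transition density and satisfies (H1) and (H2). In each island $C$ choose an anchor $B_C$, and let $\kappa_C$ be given by Eq. (6) for the process restricted to $C$. Then there is a prior $q$ such that, for every distribution $r$,*

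$$W(r)=M_q(r)+\sum_C\big[\,W_C\,r(C)+\kappa_C\,r(B_C)\,\big].\tag{8}$$

*This prior is unique up to a constant factor on each island.*

No minimizer is assumed, and there is no condition on $r$. Compared with the finite-state theory, the only additional data are one nonnegative number for each island and its anchor.

The Bayesian interpretation in [3] also survives. If $r$ is supported in $C$ and $W(r)\le W_C+\epsilon$, then $M_q(r)\le\epsilon$. Nearly optimal distributions need not converge, but in this sense they all have nearly the same posterior as $q$.

## 4. Discussion of improper prior dissipation

We first determine when Theorem 1 reduces to Eq. (1). It is enough to consider one island.

**Theorem 2.** *For an irreducible process as in Theorem 1, exactly one of the following holds.*

1. *$\kappa_B=0$ for every anchor, and the prior is integrable. After normalization, it is the unique minimizer of $W$.*
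2. *$\kappa_B=0$ for every anchor, and the prior is improper. There is no minimizer.*
3. *$\kappa_B>0$ for every anchor. There is no minimizer.*

*In cases 1 and 2 we have $W=W_*+M_q$, and the multiples of $q$ are the only priors for which $W\ge W_*+M_q$.*

*Proof.* If $\kappa_B>0$ for one anchor, then Eq. (7) and (F3) give the same for every anchor. If the $\kappa_B$ vanish then $\widetilde W=W$, and the last sentence of the theorem was proved in Sec. 3. Now let $r$ be a minimizer. By Eq. (8), $M_q(r)=0$ and $\kappa_Br(B)=0$. The two laws in Eq. (4) therefore coincide, so $r(x)/q(x)=Pr(y)/Pq(y)$ a.s. Hence $r$ is a multiple of $q$, which forces $\int q<\infty$ and $\kappa_B=0$. Conversely, under these two conditions Eq. (8) shows that $q/\int q$ is a minimizer. ∎

Cases 2 and 3 are common. Consider a process as in Theorem 2 on $\mathbb Z^d$ or $\mathbb R^d$, with $P$ and $\mathcal Q$ invariant under a nonzero translation, as for a motor on a periodic track. A minimizer would be unique, hence periodic, hence not integrable. So no such process is in case 1. For the lazy random walk on $\mathbb Z^d$, case 2 holds when $d\le2$ and case 3 holds when $d\ge3$ (Appendix D.2).

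In case 3 the prior depends on the anchor, and one might hope that some other prior removes the term $\kappa_Br(B)$. Appendix D.1 gives a countable process obeying the second law for which $W=\lambda+M_q$ is false for every constant $\lambda$ and every prior $q$.

Theorem 1 also turns the second law into a condition on individual states. A kernel with a transition density and a function $\mathcal Q$, together satisfying (H1), obey $W\ge0$ if and only if some prior satisfies

$$-\mathcal Q(x)\ge\int P(dy|x)\ln\frac{Pq(y)}{q(x)}.$$

Necessity follows from Eq. (7) on each island. Sufficiency follows from Eq. (5), whose proof does not use (H2). For a deterministic map $f$ on a countable space, this is equivalent to the criterion $\sum_{x:f(x)=y}e^{\mathcal Q(x)}\le1$ of [5, Proposition 1].

The transition density cannot be omitted from Theorem 1. Appendix D.3 gives an irreducible process without one for which even the inequality $W\ge W_*+M_q$ fails for every prior. However, all of these obstructions disappear if an arbitrarily small error is allowed.

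**Theorem 3.** *Consider any process satisfying (H1) and (H2), and let $\epsilon>0$. There exist a strictly positive distribution $q$, a countable partition of $X$ into non-null resolved sets $A_i$, and a function $a$ on $X$ with $|a|\le\epsilon$, such that for every distribution $r$,*

$$W(r)=M_q(r)+\sum_iW_{A_i}\,r(A_i)+\langle a\rangle_r.$$

*In particular, for an irreducible process, $W(r)$ is within $\epsilon$ of $W_*+M_q(r)$, uniformly in $r$.*

The proof is in Appendix C. Appendices D.1 and D.3 show that $\epsilon$ cannot be taken to be zero. Note that Theorems 1 and 3 are existence results, and their proofs do not provide an efficient way to compute $q$.

## 5. Thermodynamics of computation with infinitely many states

In [3], a computer has logical states $v$, each with a fixed distribution $s_v$ over microstates, and implements a stochastic map $\pi(v'|v)$. Given the logical state $v$, the microstate is distributed as $s_v$ both at the beginning and at the end of the process. By the chain rule for entropy, the dissipation of an input distribution then has the form of Eq. (2), with kernel $\pi$ and effective heat

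$$\mathcal Q^V(v)=\langle\mathcal Q\rangle_{s_v}+S(s_v)-\sum_{v'}\pi(v'|v)\,S(s_{v'}),$$

provided that the sums involved converge absolutely.

Suppose that the logical states are countable, $\mathcal Q^V$ is finite, each $\pi(\cdot|v)$ has finite entropy, and the second law holds. Then Theorem 1 applies, with any one input serving as the anchor of its island. For many computers the anchor can be removed altogether.

**Theorem 4.** *Consider a process on countable spaces that satisfies (H1) and (H2). Suppose that each initial state shares a possible final state with only finitely many others. Then there is a prior $q$, possibly improper, such that for every distribution $r$,*

$$W(r)=M_q(r)+\sum_CW_C\,r(C).$$

*Proof.* By Eq. (5), it suffices to solve $g_q=W_C$ on each island $C$. If $C$ is finite, the lower semicontinuous function $W$ attains its minimum there, and case 1 of Theorem 2 applies.

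If $C$ is infinite, choose distinct states $o_1,o_2,\dots$ in $C$. Let $q_n$ be the prior for the anchor $\{o_n\}$, scaled so that $q_n(o_1)=1$. Each $q_n$ is a supersolution at level $W_C$. By Eq. (9) below, $\ln[q_n(x)/Pq_n(y)]$ is bounded in $n$ for each pair with $P(y|x)>0$. Since $C$ is connected, $\ln q_n(x)$ is bounded in $n$ for each $x$. A subsequence therefore converges pointwise to a positive function $q$. It is a prior, because each final state has finitely many predecessors.

The value $g_q(x)$ depends on only finitely many values of $\ln q$. It changes by at most $2\delta$ if each of them changes by at most $\delta$. Since $g_{q_n}(x)=W_C$ whenever $o_n\ne x$, we obtain $g_q(x)=W_C$. ∎

For example, each configuration of a probabilistic Turing machine has finitely many successors and predecessors. So the island formula of [4] holds for one step of any such machine, for every implementation of the above kind, once improper priors are allowed.

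## 6. Conclusion

The information-theoretic form of dissipation does not depend on the existence of an optimal initial distribution. For classical processes that have a transition density and satisfy (H1) and (H2), it holds exactly with a possibly improper prior and one additional constant per island. Neither modification can be avoided in general. Without a transition density, it holds with a normalized prior to any prescribed uniform accuracy. We leave open the corresponding questions for infinite-dimensional quantum systems and for instantaneous entropy production rates.

## Appendix A. Supersolutions and the mismatch identity

Write $\mathbb E=\langle\cdot\rangle_\mu$, and let $\mathbb E_x$ denote integration against $P(dy|x)$. For every measurable $r\ge0$ we have $\mathbb E[r/\mu\mid y]=Pr/P\mu$. If $r$ is integrable or is a prior, define, where $r(x)>0$,

$$h_r(x,y)=\ln\frac{r(x)\,P\mu(y)}{\mu(x)\,Pr(y)}.$$

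A prior $q$ satisfies $\mathbb E[e^{h_q}\mid y]=1$, so $\mathbb Eh_q^+\le1$. By (H1), $g_\mu$ is integrable with $\mathbb Eg_\mu=W(\mu)$. Hence $g_q=g_\mu+\mathbb E_xh_q$ is well defined in $[-\infty,\infty)$.

**Proposition A1.** *If $q$ is a supersolution at level $\lambda$, then*

$$\mathbb E|h_q|\le2+W(\mu)-\lambda.\tag{9}$$

*Moreover, for every distribution $r$, the limit in Eq. (3) exists and satisfies Eq. (5). Conversely, if a prior $q$ satisfies $W(r)\ge\lambda+M_q(r)$ for all admissible distributions, then $g_q\ge\lambda$.*

*Proof.* We have $\mathbb Eh_q\ge\lambda-W(\mu)$ and $|h_q|=2h_q^+-h_q$. This gives Eq. (9).

Suppose that $h_q$ is integrable and $r/\mu$ is bounded. Then $W(r)=\langle h_r+g_\mu\rangle_r$ and $M_q(r)=\langle h_r-h_q\rangle_r$, with all terms integrable. So Eq. (5) holds for such $r$.

For a general distribution $r$, put $r_n=\min\{r,n\mu\}$ and $L=h_r-h_q$. Then

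$$M_q(r_n)=\langle L\rangle_{r_n}+\int r_n\ln\frac{r_n}{r}-\int Pr_n\ln\frac{Pr_n}{Pr}.$$

The last two integrands tend to zero and are dominated by $r$ and $Pr$. Also $\langle L^-\rangle_r\le\langle e^{-L}\rangle_r\le1$. Monotone convergence applied to $L^+$ and $L^-$ therefore gives $M_q(r_n)\to M_q(r)$. Since $g_q\ge\lambda$, we likewise have $\langle g_q\rangle_{r_n}\to\langle g_q\rangle_r$. This proves Eq. (5).

For the converse, taking $r=\mu$ gives $-\mathbb Eh_q=M_q(\mu)<\infty$. So $h_q$ is integrable, and Eq. (5) holds for $r=1_A\mu/\mu(A)$ whenever $A$ is non-null. Thus $\mathbb E[1_Ag_q]\ge\lambda\mu(A)$ for every $A$. ∎

For a fixed level $\lambda$, define

$$Tq=q\,e^{\lambda-g_q}=\exp\big(\lambda+\mathcal Q+\mathbb E_x\ln Pq\big).$$

The map $T$ preserves order, and $q$ is a supersolution at level $\lambda$ exactly when $Tq\le q$. In that case $0<Tq\le q$ and $T(Tq)\le Tq$, so $Tq$ is also a supersolution.

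**Proposition A2.** *For every $\lambda<W_*$ there is an integrable supersolution at level $\lambda$.*

*Proof.* Let $q_1=\mu$ and

$$q_{n+1}=\min\big\{(n+1)\mu,\ \max\{\mu,Tq_n\}\big\}.$$

By induction, the sequence is nondecreasing and $\mu\le q_n\le n\mu$. Where $q_n>\mu$, we have $q_n\le Tq_{n-1}\le Tq_n$, so $g_{q_n}\le\lambda$. Where $q_n=\mu$, we have $g_{q_n}\le g_\mu$, because $Pq_n\ge P\mu$. Since $q_n$ is admissible and $W$ is homogeneous,

$$(W_*-\lambda)\int q_n\ \le\ W(q_n)-\lambda\int q_n\ =\ \langle g_{q_n}-\lambda\rangle_{q_n}\ \le\ \mathbb E(g_\mu-\lambda)^+.$$

Hence $q=\lim q_n$ is integrable. Monotone convergence gives $Tq_n\uparrow Tq$, so $q=\max\{\mu,Tq\}\ge Tq$. ∎

These two propositions justify Eq. (3) and prove (F1). The right side of Eq. (5) does not involve $\mu$, so neither does $W$.

Equation (5) also shows that $W$ is convex and lower semicontinuous on the distributions in $L^1$. Indeed, both laws in Eq. (4) depend linearly and continuously on $r$, and KL divergence is jointly convex and lower semicontinuous. The term $\langle g_q\rangle_r$ is lower semicontinuous by Fatou's lemma.

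**Lemma A3.** *Suppose that $h_n\to h$ a.s., with $h$ finite, and that $\lambda_n\to\lambda$. If $\mathbb E[e^{h_n}\mid y]\le1$ and $g_\mu+\mathbb E_xh_n\ge\lambda_n$ for all $n$, then $\mathbb E[e^h\mid y]\le1$ and $g_\mu+\mathbb E_xh\ge\lambda$.*

*Proof.* The first claim is Fatou's lemma. Since $\mathbb Ee^{h_n}\le1$, the functions $h_n^+$ are uniformly integrable, so they converge to $h^+$ in $L^1$. Fatou's lemma applied to $h_n^-$ then gives, for every measurable $A\subseteq X$,

$$\mathbb E[1_A(g_\mu+h)]\ge\limsup_n\mathbb E[1_A(g_\mu+h_n)]\ge\lambda\mu(A).\qquad∎$$

## Appendix B. Supersolutions at the optimal level

**Proposition B1.** *If the process has a transition density, then $X$ is a countable disjoint union of islands, and every non-null set contains an anchor.*

*Proof.* Let $m(y)=\mu\{x:P(y|x)>0\}$, which is positive because $P\mu(y)>0$. If $A$ is resolved, then $m\le\mu(A)$ on $A'$, by Fubini's theorem.

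Suppose that a non-null resolved set $A$ contains no island. Then $\mu$ is nonatomic on the resolved subsets of $A$. So for every $\delta>0$, $A$ splits into finitely many resolved sets of $\mu$-measure less than $\delta$. This gives $m=0$ on the non-null set $A'$, a contradiction. Distinct islands are disjoint and non-null, so there are countably many. The complement of their union is resolved and contains no island, so it is null.

Next let $t_n(x)=P(\{y:P(y|x)>nP\mu(y)\}\mid x)$. Then $t_n\to0$ almost everywhere. By Egorov's theorem, every non-null set has a non-null subset $B$ on which the convergence is uniform. Since $P(E|x)\le t_n(x)+n\int_EP\mu$, this $B$ is an anchor. ∎

**Proposition B2.** *Statement (F2) holds.*

We use Komlós's theorem [16]: every sequence bounded in $L^1$ of a probability space has a subsequence whose Cesàro means converge a.s. to an integrable function. The step that splits the limit into a function of $x$ and a function of $y$ follows an idea used for Schrödinger potentials [17, 18].

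*Proof.* By Proposition A2, take supersolutions $q_n$ at levels $W_*-1/n$. By Eq. (9), the functions $h_{q_n}$ are bounded in $L^1$. Let $\bar h_n\to h$ be the Cesàro means given by Komlós's theorem. Convexity of the exponential gives $\mathbb E[e^{\bar h_n}\mid y]\le1$. Lemma A3 therefore yields

$$\mathbb E[e^h\mid y]\le1,\qquad g_\mu+\mathbb E_xh\ge W_*.$$

Each mean has the form $\bar h_n(x,y)=u_n(x)-b_n(y)$, with $u_n$ and $b_n$ finite and measurable. By Fubini's theorem, there is a point $y_0$ such that $\{x:P(y_0|x)>0\}$ is non-null and $u_n(x)-b_n(y_0)$ has a finite limit for almost every $x$ in that set. This is where the transition density is used.

Subtract the constant $b_n(y_0)$ from both $u_n$ and $b_n$. Let $A$ and $A'$ be the sets on which $u_n$ and $b_n$, respectively, now have finite limits. Since $u_n(x)-b_n(y)$ converges a.s., we have $1_A(x)=1_{A'}(y)$ a.s. Thus $A$ is resolved and non-null. Irreducibility gives $A=X$ and $A'=Y$, so $h=u(x)-b(y)$ with $u$ and $b$ finite and measurable.

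Put $q=\mu e^u$. Then $Pq/P\mu=e^b\,\mathbb E[e^h\mid y]\le e^b$. So $q$ is a prior and $h_q\ge h$, which gives $g_q\ge W_*$. ∎

**Proposition B3.** *Statement (F3) holds.*

*Proof.* For $n\ge0$ let $q_n=T^nq$. This is a nonincreasing sequence of supersolutions at level $\lambda$. Define

$$v_n(x)=g_{q_n}(x)-\lambda=\ln\frac{q_n(x)}{q_{n+1}(x)}\ge0,\qquad \ell_n(y)=\ln\frac{Pq_n(y)}{Pq_{n+1}(y)}\ge0.$$

The definition of $T$ gives $v_{n+1}=\mathbb E_x\ell_n$. Let $A=\bigcup_n\{v_n>0\}$ and $A'=\bigcup_n\{\ell_n>0\}$.

Where $\ell_n=0$ we have $P(q_n-q_{n+1})=0$. So a.s., $\ell_n(y)=0$ implies $v_n(x)=0$. Also a.s., $v_{n+1}(x)=0$ implies $\ell_n(y)=0$. Together these give $1_A(x)=1_{A'}(y)$ a.s. The set $A$ is non-null by hypothesis, so irreducibility gives $A'=Y$. Hence $\ell=\sum_{n\ge0}2^{-n-1}\ell_n$ is strictly positive.

By Eq. (5), $W(r)-\lambda\ge\langle v_{n+1}\rangle_r=\langle\ell_n\rangle_r$ for every $n$. Averaging gives $W(r)-\lambda\ge\langle\ell\rangle_r$. The sets $E_k=\{0<\ell\le1/k\}$ decrease to $\emptyset$. Since $B$ is an anchor, there is $k$ with $P(E_k|x)\le1/2$ on $B$. Then $\langle\ell\rangle_r\ge r(B)/(2k)$. ∎

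## Appendix C. Uniform approximation by normalized priors

The following lemma is a version of the classical result in [7]. We include a proof because our minimizer need not be admissible.

**Lemma C1.** *If $W$ attains its minimum at a distribution $p$, then $A=\{p>0\}$ is resolved, and $g_p=W_*$ for the process restricted to $A$.*

*Proof.* Take supersolutions $q_n$ at levels $W_*-1/n$. Equation (5) gives $M_{q_n}(p)\le1/n$. Apply Pinsker's inequality to the two laws in Eq. (4). Along a subsequence,

$$\frac{Pp(y)}{P\mu(y)}\,e^{h_{q_n}(x,y)}\to\frac{p(x)}{\mu(x)}\quad\text{a.s.}$$

By Eq. (9) and Fatou's lemma, $\liminf|h_{q_n}|<\infty$ a.s. along this subsequence. So a.s., $Pp(y)>0$ implies $p(x)>0$. The reverse implication always holds a.s., so $A$ is resolved.

On $A$ we have $h_{q_n}\to h_p$ a.s., and Lemma A3 gives $g_p\ge W_*$. Equation (5) then gives $W_*=W(p)=\langle g_p\rangle_p$, which forces $g_p=W_*$ on $A$. ∎

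*Proof of Theorem 3.* We use the following form of the Brøndsted–Rockafellar theorem [19]. Let $F$ be a proper, convex, lower semicontinuous function on a Banach space, bounded below. Then for every $\delta>0$ there is a continuous linear functional $b$ with $\|b\|\le\delta$ such that $F+b$ attains its minimum.

Apply this to $W$ on $L^1(dx)$, extended by $+\infty$ outside the set of distributions. We obtain a function $b$ with $|b|\le\epsilon/2$ such that $W(r)+\langle b\rangle_r$ attains its minimum $\lambda$ at some $p$. This expression is the dissipation of the process with heat $\mathcal Q-b$. By Lemma C1, the set $A=\{p>0\}$ is resolved and $g_p+b=\lambda$ on $A$. Since $p$ is supported in $A$, we have $|\lambda-W_A|\le\epsilon/2$. Hence $|g_p-W_A|\le\epsilon$ on $A$.

The same argument applies inside every non-null resolved set. So a maximal family of such pairs $(A_i,p_i)$ with disjoint $A_i$ is countable and covers $X$. Put $q=\sum_ic_ip_i$, where the $c_i$ are positive and sum to one. Then $g_q=g_{p_i}$ on $A_i$, and in particular $g_q\ge W_*-\epsilon$. Equation (5) gives the theorem with $a=g_q-\sum_iW_{A_i}1_{A_i}$. ∎

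## Appendix D. Analysis of three examples

### D.1. Improper priors and the anchor term are necessary

Let $X=\{0,1,2,\dots\}$. State $0$ jumps to $k\ge1$ with probability $2^{-k}$, and every other state stays fixed. The process is irreducible and satisfies (H1). For a parameter $s\ge0$, set

$$\mathcal Q(k)=-\ln(1+2^{-k})\quad(k\ge1),\qquad \mathcal Q(0)=-s-\sum_{k\ge1}2^{-k}\ln(1+2^{-k}).$$

Writing $t_k=q(k)/q(0)$, we find

$$g_q(k)=\ln\frac{t_k(1+2^{-k})}{t_k+2^{-k}},\qquad g_q(0)=s-\sum_{k\ge1}2^{-k}\ln\frac{t_k+2^{-k}}{1+2^{-k}}.$$

The constant prior gives $W(r)=M_1(r)+s\,r(0)\ge0$, so the second law holds. The point mass at $k$ dissipates $\ln(1+2^{-k})$, so $W_*=0$.

For the anchor $\{0\}$, Eq. (7) forces $t_k=1$ for all $k$, and hence $\kappa_{\{0\}}=s$. When $s=0$ we are in case 2 of Theorem 2. Then no normalized prior satisfies even $W\ge W_*+M_q$.

Now let $s>0$, and suppose that $W=\lambda+M_q$ for some prior $q$ and constant $\lambda$. Then $\lambda\le W_*=0$, and (F1) gives $g_q=\lambda$. The inequality $g_q(k)\le0$ is equivalent to $t_k\le1$. It follows that $g_q(0)\ge s>0$, a contradiction.

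### D.2. The lazy random walk

On $\mathbb Z^d$, let $y$ be uniform over $x$ and its $2d$ neighbours, and let $\mathcal Q=0$. The constant prior has zero gradient, so $W=M_1$.

The contribution of a final state $y$ to $M_1(r)$ is the mean of $r\ln[r/Pr(y)]$ over the $2d+1$ predecessors of $y$. By the Hellinger and $\chi^2$ bounds on KL divergence, this is comparable to the variance of $\sqrt r$ over those states. Hence, up to factors depending only on $d$,

$$W(r)\asymp\sum_{|x-x'|=1}\big(\sqrt{r(x)}-\sqrt{r(x')}\big)^2.$$

Uniform distributions on large boxes show that $W_*=0$. So $\kappa_{\{0\}}$ is comparable to the effective conductance from the origin to infinity. By Pólya's theorem, that conductance is positive exactly when $d\ge3$ [20, Ch. 2]. This gives case 3 for $d\ge3$, and case 2 with the constant prior for $d\le2$.

### D.3. The transition density cannot be omitted

Let $X=Y=\{-1,1\}^{\mathbb Z}$ be the set of bi-infinite tapes. Take the fair-coin measure as reference, and let $\mu=1$. The process leaves the tape unchanged or applies the shift $(\sigma x)_j=x_{j+1}$, each with probability $1/2$. Thus $Pq(y)=\tfrac12[q(y)+q(\sigma^{-1}y)]$. Resolved sets are shift invariant, so the process is irreducible by ergodicity. Define

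$$k(y,y)=\ln\frac{2}{1+e^{-y_0}},\qquad k(\sigma^{-1}y,y)=\ln\frac{2}{1+e^{y_0}},\qquad \mathcal Q=\mathbb E_xk.$$

Then (H1) holds and $g_q=\mathbb E_x(h_q-k)$. Since $\mathbb E[e^k\mid y]=1$, the dissipation $W(r)=\langle h_r-k\rangle_r$ is a KL divergence, and the second law holds.

We first show that $W_*=0$. Define $a_j(x)$ for $j\in\mathbb Z$ by $a_0=1$ and $a_j/a_{j-1}=e^{x_j}$. For $\delta>0$ put

$$f(x)=\Big(\sum_je^{-\delta|j|}a_j(x)\Big)^{-1}.$$

By the law of large numbers, $0<f\le1$. Since $a_j(\sigma x)=a_{j+1}(x)/a_1(x)$, we have $|\ln f(\sigma x)-\ln f(x)-x_1|\le\delta$. Hence $|h_f-k|\le\delta$ and $W(f)\le\delta\int f$, which gives $W_*=0$.

Suppose now that some prior satisfies $W\ge M_q$, so that $g_q\ge0$ by (F1). Since $h_q\le\ln2$ and $k$ is bounded, this forces $h_q$ to be bounded. For a typical tape $x$, set

$$t_j=\frac{q(\sigma^jx)}{a_j},\qquad d_j=\ln\frac{t_j}{t_{j-1}},\qquad \theta_j=\frac{a_j}{a_j+a_{j-1}}.$$

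The $d_j$ are bounded because $h_q$ is. By concavity of the logarithm,

$$\begin{aligned}0\le2g_q(\sigma^jx)&=2\ln t_j-\ln\big[\theta_jt_j+(1-\theta_j)t_{j-1}\big]-\ln\big[\theta_{j+1}t_{j+1}+(1-\theta_{j+1})t_j\big]\\&\le(1-\theta_j)\,d_j-\theta_{j+1}\,d_{j+1}.\end{aligned}$$

Multiplying by $a_j$ shows that $c_jd_j$ is nonincreasing in $j$, where $c_j=a_ja_{j-1}/(a_j+a_{j-1})\le a_j$. The sequence $\ln a_j$ is a simple random walk, so $\liminf c_j=0$ both as $j\to\infty$ and as $j\to-\infty$. The monotone sequence $c_jd_j$ therefore tends to zero at both ends, and so every $d_j$ vanishes.

It follows that $\ln q(\sigma^nx)-\ln q(x)=x_1+\dots+x_n$ almost everywhere. The left side is bounded in probability as $n\to\infty$, because $\sigma$ preserves the reference measure. The right side is not. Hence no prior satisfies $W\ge W_*+M_q$.
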